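\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\risk}{\widehat{\mathcal{R}}_n}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\oP}{o_{\Prob}}
\newcommand{\OP}{O_{\Prob}}
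\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Continuum Limit of Adversarial Training \\ in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how small the adversarial budget can be before adversarial training on a finite sample stops acting as a perimeter regularizer. We consider $n$ points with noisy labels in dimension $d$, attacked within a radius $\eps_n\to0$ in an arbitrary norm. For $d\geq3$, the minimizers of the empirical adversarial risk converge to the Bayes classifiers of least weighted perimeter if and only if $n\eps_n^d\to\infty$. A label bias of order $\eps_n$ turns the limit into an $L^1+\TV$ problem. The result reaches below the connectivity threshold, where the minimizers overfit and their own perimeters diverge. For $d=2$ the threshold is $\eps_n\asymp(\log n)^{3/4}n^{-1/2}$, and the logarithm is necessary. The proofs treat the label noise as a random magnetic field and combine a contour argument with the submodularity of the adversarial risk.
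\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper concerns the geometry of classifiers that are adversarially trained on finitely many noisy examples. \emph{Adversarial training} \cite{Madry} replaces the loss at a data point by the worst loss in a ball of radius $\eps$ around it. For binary labels and a classifier given by a set $A$, Bungert, Garc\'ia Trillos and Murray \cite{BGM} proved the identity
\begin{equation}\label{eq:BGM}
\E_{(x,y)\sim\mu}\Big[\sup_{\tilde x\in B_\eps(x)}|1_A(\tilde x)-y|\Big]
=\E_{(x,y)\sim\mu}\big[|1_A(x)-y|\big]+\eps\,\widetilde{\Per}_\eps(A;\mu),
\end{equation}
in which $\widetilde{\Per}_\eps$ is a nonlocal perimeter. They related it to the $L^1+\TV$ model of image analysis \cite{CE} and asked what remains of it as $\eps\downarrow0$. For a known distribution with regular densities, much of this question has been answered. Bungert and Stinson \cite{BS} showed that, under a source condition, adversarial training selects a Bayes classifier of least perimeter. Uniform convergence and rates were obtained in \cite{MM,MMS}.

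In practice $\mu$ is replaced by the empirical measure of $n$ samples. The identity \eqref{eq:BGM} remains true, but it no longer tells us whether the perimeter has any effect. A term of size $\eps$ now competes with the gain from fitting accidental patterns in the labels, and the competition takes place over all Borel sets. Our aim is to find the budgets $\eps=\eps_n$ for which the perimeter wins.

The analogous question for graph-based learning has been studied extensively. The transport method of Garc\'ia Trillos and Slep\v{c}ev \cite{GTS1}, applied to classification in \cite{GTM}, gives continuum limits when $\eps_n\gg(\log n/n)^{1/d}$ for $d\geq3$, and when $\eps_n\gg(\log n)^{3/4}n^{-1/2}$ for $d=2$. The first scale is the connectivity threshold of the graph. For graph cuts, the second can be lowered to the connectivity threshold as well \cite{MP}. We show that adversarial training behaves differently in both cases. For $d\geq3$ no logarithm is needed, and for $d=2$ the exponent $3/4$ is optimal.

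\subsection{Setup}

Let $\X=[0,1]^d$ with $d\geq2$. Attacks are measured in an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and $B_\eps(x)$ is the open ball in $\X$. We write $|A|$ for Lebesgue measure and $\#I$ for cardinality. The data are described by a probability measure $\mu$ and a finite measure $\nu$ on $\X\times\{0,1\}$. The following is assumed throughout.

\begin{assumption}
For $i\in\{0,1\}$ the measure $\mu(\,\cdot\times\{i\})$ has a continuous density $f_i>0$ on $\X$, and $\nu(\,\cdot\times\{i\})$ has a bounded density $g_i\geq0$. The budgets satisfy $\eps_n\to0$.
\end{assumption}

The training pairs $(x_k,y_k)$, $1\le k\le n$, are drawn independently from
\[
\mu_n:=Z_n^{-1}(\mu+\eps_n\nu),
\]
where $Z_n=1+O(\eps_n)$ is a normalizing constant. The choice $\nu=0$ gives a fixed data distribution. A nonzero $\nu$ adds a signal of the same order as the regularizer in \eqref{eq:BGM}. The empirical adversarial risk of a Borel set $A\subseteq\X$ is
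\[
\risk(A):=\frac1n\sum_{k=1}^n\ \sup_{\tilde x\in B_{\eps_n}(x_k)}|1_A(\tilde x)-y_k|.
\]
We call $A$ a \emph{$t$-minimizer} if $\risk(A)\leq\min\risk+t$.

A \emph{Bayes classifier} of $\mu$ is a set with $\{f_1>f_0\}\subseteq A\subseteq\{f_1\geq f_0\}$ up to null sets. With $f:=\min\{f_0,f_1\}$, we define for functions of bounded variation
\[
\TV(v):=2\int_{(0,1)^d}f\de\|Dv\|_*,\qquad \Per(A):=\TV(1_A).
\]
Here $\|Dv\|_*$ is the variation measure in the dual norm, which equals $\|\nabla v\|_*\de x$ for Lipschitz $v$. On the reduced boundary of a Bayes classifier, the weight $2f$ is the data density $f_0+f_1$. The limit problem is
\begin{equation}\label{eq:limit}
\min\Big\{\F(A):=\int|1_A(x)-y|\de\nu(x,y)+\Per(A)\ :\ A\text{ is a Bayes classifier of }\mu\Big\}.
\end{equation}
If some Bayes classifier has finite perimeter, the set $\M$ of solutions of \eqref{eq:limit} is nonempty and compact in $L^1$.

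\subsection{Main Results and Discussion}

The critical budget is
\[
\eps_n^*:=\begin{cases}(\log n)^{3/4}\,n^{-1/2}&\text{if }d=2,\\ n^{-1/d}&\text{if }d\geq3.\end{cases}
\]
Above it, adversarial training on the sample solves \eqref{eq:limit}.

\begin{theorem}[Continuum limit]\label{thm:limit}
Suppose that some Bayes classifier has finite perimeter. If $\eps_n/\eps_n^*\to\infty$ and $0\le t_n=o(\eps_n)$, then
\begin{equation}\label{eq:conv}
\sup_{A\ t_n\text{-minimizer}}\ \min_{B\in\M}|A\triangle B|\longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{theorem}

No source condition is needed, and the sets $\{f_1>f_0\}$ and $\{f_1<f_0\}$ may be irregular. The theorem applies to any model and optimizer that come within $o(\eps_n)$ of $\min\risk$. For $\nu=0$ it says that, wherever the distribution leaves the label undecided, the learned boundary is a weighted minimal surface.

\begin{example}[The $L^1+\TV$ model]
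Take the Euclidean norm, $f_0=f_1=\frac12$, $g_1=\kappa1_S$ and $g_0=\kappa1_{S^c}$, for a set $S$ and a number $\kappa>0$. Each label then agrees with $1_S$ with probability only $\frac12+O(\eps_n)$. The limit is the problem of Chan and Esedo\=glu \cite{CE}, which is to minimize $\kappa|A\triangle S|+\Per(A)$ over all sets.
\end{example}

Our second result shows that the scale $\eps_n^*$ cannot be lowered.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\liminf n\eps_n^d<\infty$, then \eqref{eq:conv} fails, even for $t_n=0$.
\item[(b)] Let $d=2$, $n\eps_n^2\to\infty$, $\eps_n/\eps_n^*\to0$ and $0\le t_n=O(\eps_n)$. For every $\varphi\in L^1(\X)$ that vanishes outside the interior of $\{f_0=f_1\}$,
\[
\sup_{A\ t_n\text{-minimizer}}\Big|\int_\X\varphi\,\big(1_A-\tfrac12\big)\de x\Big|\longrightarrow0\qquad\text{in probability.}
\]
\end{enumerate}
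\end{theorem}

For $d\geq3$, then, the condition $n\eps_n^d\to\infty$ is necessary and sufficient. In the plane, the learned classifier can dissolve into a fine mixture of both labels even when every ball of radius $\eps_n$ holds many more than $\log n$ samples.

The difference between the dimensions is already visible when each ball holds a bounded number of samples on average.

\begin{theorem}[Random labels]\label{thm:order}
Let $d\geq3$, $f_0=f_1$ and $\nu=0$. There are constants $c,C,\lambda_0>0$ with the following property. If $n\eps_n^d\to\lambda\in[\lambda_0,\infty)$, then with probability tending to one every minimizer $A$ of $\risk$ satisfies
\[
e^{-C\lambda}\leq\min\{|A|,|A^c|\}\leq e^{-c\lambda}.
\]
\end{theorem}

Thus one label takes over nearly the whole cube, although the labels are fair coins and each point interacts with only $O(\lambda)$ others on average. For $d=2$, Theorem~\ref{thm:sharp}(b) implies instead that $|A|\to\frac12$ as first $n$ and then $\lambda$ tend to infinity.

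A scaling heuristic explains the role of the dimension. Put $\lambda=n\eps^d$. In a region of diameter $\ell\eps$, random labels have an imbalance of order $(\lambda\ell^d)^{1/2}$. Enclosing the region by a decision boundary sacrifices about $\lambda\ell^{d-1}$ samples. The ratio $\lambda^{-1/2}\ell^{1-d/2}$ decays with $\ell$ if $d\geq3$, whereas all scales contribute equally if $d=2$. This is the argument of Imry and Ma \cite{IM} for a ferromagnet in a random field.

\begin{remark}[Overfitting]
If $1\ll n\eps_n^d\ll\log n$, every minimizer memorizes $n^{1-o(1)}$ isolated labels, and its perimeter tends to infinity (Proposition~\ref{prop:islands}). For random labels, the resulting gain in training risk is far larger than $\eps_n$. Hence $\risk$ does not approximate the population risk uniformly to the precision at which the perimeter appears. We handle this by comparing the sample with relabeled copies of itself, so that the gain from overfitting cancels.
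\end{remark}

\begin{remark}[Relation to previous results]
The convergence results for minimizers in \cite{BS,MM,MMS} concern the population risk. A graph discretization of the perimeter term is also treated in \cite{BS}, by the transport method. Lunk, Krasnopolsky, Garreau and Bungert \cite{LKGB} obtain a continuum limit from finite samples for two-layer networks with weight decay of order $\eps_n$. There the weight decay provides compactness and generalization, and it survives in the limit as a Barron seminorm. Here the adversary is the only source of regularization.

Our proofs borrow from the theory of the random field Ising model, where long-range order for $d\geq3$ is due to Imbrie \cite{Imbrie} and Bricmont and Kupiainen \cite{BK}. The idea of flipping the disorder together with the configuration is that of Ding and Zhuang \cite{DZ}. The multiscale count in Lemma~\ref{lem:chain} adapts that of Fisher, Fr\"ohlich and Spencer \cite{FFS}. In the plane we compare a bulk response with a boundary cost, following Aizenman and Wehr \cite{AW}. The curve used for this goes back to Leighton and Shor \cite{LS}, and Ding and Wirth \cite{DW} used such curves to find the correlation length of the planar model. A sharp-interface limit with a logarithmically vanishing random field was proved by Dirr and Orlandi \cite{DO}. Symmetry breaking of the kind in Theorem~\ref{thm:order} was observed numerically for matchings on diluted lattices in \cite{BBID}.
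\end{remark}

\subsection{Outline}

Section~\ref{sec:reform} rewrites the training problem combinatorially and separates signal from noise. Section~\ref{sec:analysis} identifies the cost of a decision boundary in pure noise and proves Theorem~\ref{thm:limit}. Section~\ref{sec:small} proves Theorems~\ref{thm:sharp} and~\ref{thm:order}, and Section~\ref{sec:conclusions} lists open questions. The standard facts (A1)--(A4) that we use are stated in the appendix.

From now on we write $\eps=\eps_n$, $r=2\eps$ and $\lambda=n\eps^d$. Constants $c,C>0$ may depend on $d$, the norm, $\mu$, $\nu$, and objects fixed in the statement at hand, but not on $n$ or $\lambda$. ``With high probability'' means on an event whose probability tends to one. The symbols $\oP$ and $\OP$ denote orders in probability.

\section{Reformulations of Empirical Adversarial Training}\label{sec:reform}

\subsection{Conflict-Free Sets}

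Two sample points \emph{conflict} if their labels differ and their distance is less than $r$. For a set $I$ of sample points, let $I_0$ and $I_1$ be its points with label $0$ and $1$. Define
\[
I\vee J:=(I_1\cup J_1)\cup(I_0\cap J_0),\qquad I\wedge J:=(I_1\cap J_1)\cup(I_0\cup J_0).
\]
Let $I(A)$ consist of the sample points $(x_k,y_k)$ such that $1_A=y_k$ on $B_\eps(x_k)$. The first part of the next lemma is well known \cite{BCM,YRWC}. The second is a discrete form of the submodularity found in \cite{BGM}.

\begin{lemma}\label{lem:conflict}
The set $I(A)$ is conflict-free, $\risk(A)=1-\#I(A)/n$, and every conflict-free set is contained in some $I(A)$. If $I$ and $J$ are conflict-free, then so are $I\vee J$ and $I\wedge J$, and
\begin{equation}\label{eq:modular}
\#(I\vee J)+\#(I\wedge J)=\#I+\#J.
\end{equation}
\end{lemma}

\begin{proof}
Two balls of radius $\eps$ meet exactly when their centers have distance less than $r$. Given a conflict-free $I$, take $A$ to be the union of the balls around $I_1$. A conflict in $I\vee J$ or $I\wedge J$ would be a conflict in $I$ or in $J$. Finally, \eqref{eq:modular} is inclusion--exclusion.
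\end{proof}

\subsection{Signal and Noise}

We split the density of label $i$ as
\[
f_i+\eps g_i=f+(f_i-f)+\eps g_i.
\]
Accordingly, we mark each sample point independently as \emph{noise}, \emph{strong} or \emph{weak}, with probabilities proportional to the three terms. Given all positions and marks, the labels of the noise points are independent fair coins. We denote the vector of these labels by $y$. For $U\subseteq\X$, the vector $y^U$ is obtained by flipping the labels of the noise points in $U$. We write $N_i(U)$ for the number of noise points in $U$ with label $i$.

Fix a deterministic set $P\subseteq\X$, possibly empty. A set $J$ of noise points is \emph{admissible} if it is conflict-free and has no point with label $0$ in $P$. Let $\alpha(y)$ be the largest size of an admissible set, and define the \emph{deficit}
\[
D(J):=\alpha(y)-\#J.
\]
The set of all noise points with label $1$ is admissible, so $\alpha(y)\geq N_1(\X)$.

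\begin{lemma}\label{lem:flip}
For deterministic sets $U,U'$ and positive numbers $t$ and $N\geq n|U\triangle U'|$,
\[
\Prob\big(|\alpha(y^U)-\alpha(y^{U'})|>t\big)\leq2e^{-ct^2/N}+e^{-N}.
\]
\end{lemma}

\begin{proof}
By (A1), the set $U\triangle U'$ contains at most $CN$ points, except with probability $e^{-N}$. Condition on the positions, the marks, and the labels outside $U\triangle U'$. Flipping all the remaining noise labels exchanges $y^U$ and $y^{U'}$, so the difference has conditional mean zero. Changing one label changes $\alpha$ by at most one, because that point can be discarded. The bounded differences inequality gives the claim.
\end{proof}

\subsection{Cells}\label{sec:cells}

Divide $\X$ into $L^d$ cubical \emph{cells}, where $L$ is a power of two so large that their diameter $h$ is at most $\eps/2$. Put $a:=n/L^d$. We regard the cells as the vertices of the nearest-neighbor graph on $\{1,\dots,L\}^d$, and we identify a set of cells with its union. Its edge boundary is denoted by $\partial$. \emph{Grid distance} refers to the maximum norm on $\{1,\dots,L\}^d$. Fix an integer $R\geq2$ with $R\asymp\eps L$ such that points at distance less than $r$ lie in cells at grid distance at most $R$.

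Let $I$ be conflict-free. A cell is an \emph{$i$-cell} if it contains a point of $I_i$, and it is \emph{empty} if it contains no point of $I$. A $0$-cell cannot equal or be adjacent to a $1$-cell. Let $u_I$ be the function that is $0$ on the $0$-cells and $1$ elsewhere. If $I\subseteq I(A)$, then
\begin{equation}\label{eq:AvsI}
1_A=u_I\quad\text{on all nonempty cells.}
\end{equation}
A cell is \emph{full} if $I$ contains more than half of its noise points of some label. It is \emph{quiet} if no cell within grid distance $R$ is empty. In that case all these cells carry the same label.

Whenever $\lambda\to\infty$, we choose $L$ such that $\eps L\asymp\log\min\{\lambda,1/\eps\}$. With $\beta:=a^{-1/4}+\eps^{1/2}$, this ensures
\begin{equation}\label{eq:scales}
R\to\infty,\qquad h=o(\eps),\qquad R^d\beta\to0,\qquad\eps\log^2L\to0.
\end{equation}

\begin{lemma}\label{lem:rough}
Let $\lambda\to\infty$, and fix $\Lambda>0$ and a dyadic cube $Q\subseteq\X$. With high probability the following hold.
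\begin{enumerate}
\item[(a)] Let $J$ be a conflict-free set of noise points in $Q$ with $\#J\geq N_1(Q)-\Lambda n\eps$. Then the cells of $Q$ are full and quiet for $J$, outside a set of volume $o(1)$.
\item[(b)] Let $I$ be a conflict-free subset of the whole sample whose size is within $\Lambda n\eps$ of the maximum. Then the cells are full for $I$ outside a set of volume $o(1)$, and
\[
\int_\X\big(\max\{f_0,f_1\}-u_If_1-(1-u_I)f_0\big)\de x=o(1).
\]
\end{enumerate}
The errors are uniform in $J$ and $I$.
\end{lemma}

\begin{proof}
All cell counts have standard deviation at most $C\sqrt a$. By Markov's inequality, with high probability $\sum_z|N_i(z)-n\int_zf|\leq\beta n$, where $z$ runs over the cells. The same holds for the counts of all points with label $i$, with $f_i$ in place of $f$.

Let $W$ be the union of the cells that are not full. Each cell retains at most one label. In case (a) this gives
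\[
\#J\leq n\int_Qf-\frac n2\int_{W\cap Q}f+C\beta n,
\]
so $|W\cap Q|\leq C\beta$. The cells of $Q$ that are not quiet have volume at most $CR^d\beta+C\eps=o(1)$.

In case (b) we get in the same way
\[
\#I\leq n\int_\X\big(u_If_1+(1-u_I)f_0\big)-\frac n2\int_Wf+C\beta n.
\]
Testing $\risk$ with fixed finite unions of cubes that approximate $\{f_1>f_0\}$ shows that $\#I\geq n\int\max\{f_0,f_1\}-o(n)$ with high probability. Both assertions follow.
\end{proof}

\section{Analysis Above the Critical Budget}\label{sec:analysis}

The main estimate of the paper says that the deficit controls the perimeter, once small islands have been erased. In this section $P=P_n$ is a deterministic union of cells, and $\Sigma$ is the set of cells of $P$ that have a neighbor outside $P$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\eps_n/\eps_n^*\to\infty$, fix $\Lambda>0$, and assume $|\Sigma|\leq\Lambda\eps$. With high probability, for every admissible $J$ with $D(J)\leq\Lambda n\eps$ there is a Lipschitz function $v:\X\to[0,1]$ such that, uniformly in $J$,
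\[
\|v-u_J\|_{L^1}=o(1),\qquad\TV(v)\leq\frac{D(J)}{n\eps}+o(1).
\]
\end{proposition}

For $d\geq3$ the proof needs two preparatory lemmas. We state them for any choice of $L$ with $h\leq\eps/2$, since we will use them again for bounded $\lambda$.

\subsection{Contours}

We call a set of cells \emph{$R$-connected} if it is connected under steps of grid distance at most $R$. The \emph{contours} of an admissible set $J$ are the $R$-connected components of its set of empty cells.

Given an integer $K\geq1$, an $R$-connected set $\gamma$ is \emph{major} if $\#\gamma\geq K$, or if its grid distance from $\Sigma$ is at most $C_0\#\gamma$. Otherwise it is \emph{minor}. The constant $C_0=C_0(d)$ is fixed in the next proof. Let $\Gamma_K$ be the union of the major contours of $J$. In particular, $\Gamma_1$ is the set of all empty cells.

The first lemma removes all major contours at once by a change of labels.

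\begin{lemma}\label{lem:contour}
For every admissible $J$ and every $K$ there is a set of cells $U$ such that:
\begin{enumerate}
\item[(i)] every edge of $\partial U$ has an endpoint in $\Gamma_K$;
\item[(ii)] $\alpha(y^U)\geq\#J+N_1(\Gamma_K)$;
\item[(iii)] $\dist(U\setminus\Gamma_K,\,U^c\setminus\Gamma_K)\geq r-2h$;
\item[(iv)] $\|u_J-1_{U^c}\|_{L^1}\leq C\sum_{j\leq K}|\Gamma_j|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the set of $0$-cells. Each edge of $\partial Y$ joins a $0$-cell to an empty cell. For a contour $\gamma$, let $\omega_\gamma$ consist of the edges of $\partial Y$ whose empty endpoint lies in $\gamma$. An elementary square of the grid meets at most one contour, so it contains an even number of edges of $\omega_\gamma$. These squares generate all cycles modulo two. Hence $\omega_\gamma=\partial V_\gamma$ for a set of cells $V_\gamma$, which we choose with $\#V_\gamma\leq L^d/2$. By (A2),
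\begin{equation}\label{eq:interior}
\#V_\gamma\leq C(\#\gamma)^{d/(d-1)}\leq C(\#\gamma)^2.
\end{equation}

We claim that $V_\gamma\cap P=\emptyset$ for minor $\gamma$. Suppose that $z\in V_\gamma\cap P$. By \eqref{eq:interior}, the box of cells within grid distance $C\#\gamma$ of $z$ is not contained in $V_\gamma$. It therefore contains an edge of $\omega_\gamma$, that is, a cell of $\gamma$ and a $0$-cell. The latter lies outside $P$, so the box also meets $\Sigma$. With a suitable $C_0$, this makes $\gamma$ major.

Let $V$ be the symmetric difference of the sets $V_\gamma$ over all minor contours, and put $U:=Y\triangle V$. Then $V\cap P=\emptyset$ and
\[
\partial V=\bigcup_{\gamma\text{ minor}}\omega_\gamma,\qquad\partial U=\bigcup_{\gamma\text{ major}}\omega_\gamma.
\]
This gives (i). A minor contour $\gamma$ belongs to $\Gamma_j$ for all $j\leq\#\gamma$, so \eqref{eq:interior} gives (iv).

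For the remaining claims, consider the box spanned by two cells at grid distance at most $R$. It meets at most one contour. If it meets no minor contour, $1_V$ is constant on it. If it meets no major contour, $1_U$ is constant on it.

To prove (ii), enlarge $J$ by the $N_1(\Gamma_K)$ noise points with label $1$ in $\Gamma_K$. A point of the enlarged set has label $0$ exactly when its cell lies in $Y$. Its label under $y^U$ is therefore $0$ exactly when its cell lies in $V$, and this never happens in $P$. Now take two points of the enlarged set at distance less than $r$. If their box meets no minor contour, their new labels agree. Otherwise the box meets no major contour. Then both points belong to $J$, their old labels agree, and both or neither are flipped. So the enlarged set is admissible for $y^U$.

To prove (iii), suppose that a cell of $U\setminus\Gamma_K$ and a cell of $U^c\setminus\Gamma_K$ have distance less than $r-2h$. Their box meets a major contour, and hence no minor one. Thus both cells are nonempty, and $1_V$ takes the same value on them. It follows that one is a $0$-cell and the other a $1$-cell. This produces a conflict in $J$.
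\end{proof}

\subsection{Uniform Bounds for Label Flips}

The set $U$ above depends on the labels, so we need a uniform version of Lemma~\ref{lem:flip}. Let $\G(K,m)$ be the family of sets of $m$ cells whose $R$-connected components are all major. This family is deterministic.

\begin{lemma}\label{lem:chain}
Let $d\geq3$. There is a constant $C_1$ with the following property. Suppose that $\log(2R)\leq s\leq a/C_1$, and put
\[
m_K:=\max\big\{L^{d-5/4},\ \#\Sigma/R,\ L^de^{-s\sqrt K}\big\}.
\]
With high probability,
\[
|N_1(\Gamma)-\E N_1(\Gamma)|+|\alpha(y^U)-\alpha(y)|\leq C\sqrt{as}\,m
\]
for all $K\leq L^d$, all $m\geq m_K$, all $\Gamma\in\G(K,m)$, and all sets of cells $U$ such that every edge of $\partial U$ has an endpoint in $\Gamma$.
\end{lemma}

\begin{proof}
There are at most $L^{2d}$ pairs $(K,m)$, and $L\to\infty$. We fix one pair and show that its failure probability decays faster than every power of $L$, uniformly in the pair.

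\textbf{Step 1:} Let $\ell\leq L$ be a power of two, and let $q=C'm/\ell^2$ for a constant $C'\geq1$. We claim that at most $e^{\eta_\ell}$ sets $S$ with $\#S\leq q$ are contained in a member of $\G(K,m)$, where
\begin{equation}\label{eq:entropy}
\eta_\ell:=Csm\Big(\frac{\log(2\ell)}{\ell^2}+\frac{\sqrt K}{\max\{\ell^2,K\}}\Big).
\end{equation}
We may assume $q\geq1$. Let $S\subseteq\Gamma\in\G(K,m)$. Give each component $\gamma$ of $\Gamma$ that meets $S$ a root. This is a cell of $\gamma$ if $\#\gamma\geq K$, and a nearest cell of $\Sigma$ otherwise. By traversing a spanning tree, we obtain a closed walk from the root through all cells of $\gamma$, of length at most $CR\#\gamma$. List the cells of $S\cap\gamma$ in the order of their first visit. Concatenate these lists in lexicographic order of the roots, merging lists with the same root.

The set $S$ is determined by the set of roots, the lengths of the merged lists, and the displacement of each listed cell from its predecessor or root. The lengths can be chosen in at most $2^{q+1}$ ways. The displacements form at most $dq$ integers whose absolute values sum to at most $CRm$. They can be chosen in at most
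\[
\exp\big(Cq\log(2+Rm/q)\big)
\]
ways. For the roots we use that a set with $N$ elements has at most $(e+eN/t)^t$ subsets of size at most $t$. Since $\#\Sigma\leq Rm$, the roots of the second kind obey the same bound as the displacements. There are at most
\[
\min\{q,m/K\}\leq t:=\frac{C'm}{\max\{\ell^2,K\}}
\]
roots of the first kind, chosen among $L^d\leq me^{s\sqrt K}$ cells. This gives at most $\exp(Ct(s\sqrt K+\log(2\ell)))$ choices. The claim follows because $\log(2R)\leq s$.

\textbf{Step 2:} The case $\ell=1$ gives $\#\G(K,m)\leq e^{Csm}$. Each $N_1(\Gamma)$ is binomial with mean at most $Cam$, and $s\leq a$. By (A1) and a union bound, the estimate for $N_1(\Gamma)$ fails with probability at most $2e^{-m}$.

\textbf{Step 3:} Let $U$ be as in the statement, so that $\#\partial U\leq2dm$. Partition the grid into blocks of side $\ell$. Let $U_\ell$ be the union of the blocks in which $U$ contains more than half of the cells. Then $U_1=U$, and $U_L$ is empty or all of $\X$. Applying (A2) in each block gives $\#(U\triangle U_\ell)\leq C\ell m$, and hence
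\begin{equation}\label{eq:increment}
n|U_\ell\triangle U_{2\ell}|\leq Ca\ell m.
\end{equation}

Suppose that exactly one of two adjacent blocks belongs to $U_\ell$. By (A2), their union contains at least $c\ell^{d-1}\geq c\ell^2$ edges of $\partial U$. There are thus at most $C'm/\ell^2$ such pairs, and each contains a cell of $\Gamma$. That cell and one of $2d$ directions determine the pair, and the pairs determine $U_\ell$ up to complementation. By Step 1, with a larger constant in \eqref{eq:entropy}, the set $U_\ell$ takes at most $2e^{\eta_\ell}$ values.

\textbf{Step 4:} Apply Lemma~\ref{lem:flip} with $N=Ca\ell m$ to every possible pair $(U_\ell,U_{2\ell})$. We have $\eta_{2\ell}\leq\eta_\ell\leq Csm$, and the last quantity is at most $am/4$ if $C_1$ is large. Outside an event of probability $Ce^{-\log^2L}$, all these pairs therefore satisfy
\[
|\alpha(y^{U_\ell})-\alpha(y^{U_{2\ell}})|\leq C\sqrt{a\ell m\,(\eta_\ell+\log^2L)}.
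\]
Likewise, $|\alpha(y^\X)-\alpha(y)|\leq C\sqrt{aL^d}\log L$ outside such an event. Summing over $\ell=1,2,4,\dots,L/2$, we bound $|\alpha(y^U)-\alpha(y)|$ by
\[
C\sqrt{as}\,m\sum_\ell\bigg(\sqrt{\frac{\log(2\ell)}{\ell}}+\min\Big\{\frac{\ell}{\sqrt K},\frac{\sqrt K}{\ell}\Big\}^{1/2}\bigg)+C\sqrt a\,\big(\sqrt{Lm}+L^{d/2}\big)\log L.
\]
The sum is bounded independently of $K$ and $L$. The last term is at most $C\sqrt a\,m$, because $m\geq L^{d-5/4}$ and $d\geq3$.
\end{proof}

\begin{corollary}\label{cor:peierls}
On the event of Lemma~\ref{lem:chain}, for every admissible $J$ and every $K\leq L^d$,
\[
\text{either}\quad\#\Gamma_K<m_K\qquad\text{or}\quad D(J)\geq\big(1-C\sqrt{s/a}\,\big)\frac n{Z_n}\int_{\Gamma_K}f\de x.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:contour}(ii) gives $D(J)\geq N_1(\Gamma_K)-|\alpha(y^U)-\alpha(y)|$. Apply Lemma~\ref{lem:chain}, noting that $\E N_1(\Gamma)=nZ_n^{-1}\int_\Gamma f\geq ca\,\#\Gamma$ for every deterministic $\Gamma$.
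\end{proof}

We can now prove the lower bound.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We will construct sets $F_0,F_1$ at distance at least $r'=(1-o(1))r$ such that
\begin{equation}\label{eq:layer}
n\int_{\X\setminus(F_0\cup F_1)}f\de x\leq D(J)+o(n\eps).
\end{equation}
The function $v:=\min\{1,\dist(\cdot,F_0)/r'\}$ satisfies $\|\nabla v\|_*\leq1/r'$, and its gradient vanishes almost everywhere on $F_0\cup F_1$. The bound on $\TV(v)$ then follows from \eqref{eq:layer}. We also have to check that $v$ is close to $u_J$.

\textbf{Case $d\geq3$:} Apply Corollary~\ref{cor:peierls} with $s=\sqrt a$, which is allowed by \eqref{eq:scales}. Since $D(J)\leq\Lambda n\eps$ and $|\Sigma|\leq\Lambda\eps$, it gives
\[
|\Gamma_j|\leq e^{-s\sqrt j}+C\eps\qquad\text{for all }j\le L^d.
\]
Take $K=\lceil4\log^2L\rceil$. Then
\begin{equation}\label{eq:sum}
\sum_{j\leq K}|\Gamma_j|\leq Ce^{-s}+C\eps\log^2L=o(1).
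\end{equation}
Let $U$ be the set from Lemma~\ref{lem:contour}, and put $F_0=U\setminus\Gamma_K$, $F_1=U^c\setminus\Gamma_K$ and $r'=r-2h$. For this $K$ we have $m_K/L^d=o(\eps)$, so both alternatives of Corollary~\ref{cor:peierls} imply \eqref{eq:layer}. Moreover, $v=1_{U^c}$ outside $\Gamma_K$. By Lemma~\ref{lem:contour}(iv) and \eqref{eq:sum}, $\|v-u_J\|_{L^1}=o(1)$.

\textbf{Case $d=2$:} Let $\bar f$ be the probability measure with density proportional to $f$. Given their number, the noise points with label $i$ are independent samples from $\bar f$. By (A4), with high probability there are maps $T_i$ that push $\bar f$ to their normalized empirical measures and move points by at most $w=C\eps_n^*=o(\eps)$. The sets $F_i:=T_i^{-1}(J_i)$ have distance at least $r':=r-2w$, and
\[
D(J)\geq N_1(\X)-\#J=N_1(\X)-N_0(\X)\bar f(F_0)-N_1(\X)\bar f(F_1).
\]
Both counts equal $nZ_n^{-1}\int f+\OP(\sqrt n)$, and $\sqrt n=o(n\eps)$. This proves \eqref{eq:layer}. Every point of an $i$-cell lies within $w+h$ of $F_i$, so $|v-u_J|=o(1)$ on the nonempty cells. The empty cells have volume $o(1)$ by Lemma~\ref{lem:rough}(a).
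\end{proof}

\subsection{Construction of Competitors}

A matching upper bound cannot come from a smooth classifier, which would forgo the gain from overfitting. Instead we flip the labels outside the target set, optimize, and flip back.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\eps_n/\eps_n^*\to\infty$. Let $B$ have finite perimeter and positive volume, and contain $\{f_1>f_0\}$ up to a null set. There are deterministic unions of cells $E\subseteq P$ with
\[
\dist(E,P^c)\geq r,\qquad|P\setminus E|\leq C\eps,\qquad\int_{E^c}(f_1-f)\de x=o(\eps),
\]
and an admissible set $J$, depending only on the noise points, such that
\[
\|u_J-1_B\|_{L^1}=\oP(1),\qquad D(J)\leq n\eps\big(\Per(B)+\oP(1)\big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1:} We construct $E$ and $P$. Let $\omega$ be a modulus of continuity of $f_1-f$. Choose $t=t(n)\to0$ such that $t/\eps\to\infty$ and $t\,\omega(t)=o(\eps)$. Extend $1_B$ to $\R^d$ by even reflections, so that $D1_B$ gives no mass to the boundary of $\X$. Let $u=1_B*\psi$, where $\psi$ is a standard mollifier of radius $t$. For a function $g$, let $\bar g(x)$ be its supremum over the points within distance $r+2h$ of $x$. Then
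\[
\bar u-u\leq(r+2h)\,\bar\psi*\|D1_B\|_*,\qquad\int\bar\psi\de x=1+O(\eps/t).
\]
By continuity of $f$ it follows that
\begin{equation}\label{eq:moll1}
\int_\X f\,(\bar u-u)\de x\leq\eps\big(\Per(B)+o(1)\big).
\end{equation}
We also have $\|u-1_B\|_{L^1(\X)}\leq Ct$. If $u(x)<1$, then $f_1-f$ vanishes somewhere within Euclidean distance $t$ of $x$. Since $f_1-f$ also vanishes almost everywhere outside $B$,
\begin{equation}\label{eq:moll2}
\int_\X(f_1-f)(1-u)\de x\leq Ct\,\omega(t)=o(\eps).
\end{equation}

For $\vartheta\in(0,1)$, let $E$ be the union of the cells that meet $\{u>\vartheta\}$. Let $P$ be the union of the cells at distance less than $r$ from $E$. Within $\X$ we have
\[
\{u>\vartheta\}\subseteq E\subseteq P\subseteq\{\bar u>\vartheta\}.
\]
Consider the three nonnegative quantities
\[
\frac1\eps\int_{P\setminus E}f\de x,\qquad\frac1\eps\int_{E^c}(f_1-f)\de x,\qquad|E\triangle B|.
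\]
By the preceding estimates, their averages over $\vartheta$ are at most $\Per(B)+o(1)$, $o(1)$ and $o(1)$. Add them, with a sufficiently slowly diverging weight on the last two. We obtain one level $\vartheta$ at which all three bounds hold, and we fix it. Note that $\Sigma\subseteq P\setminus E$.

\textbf{Step 2:} Let $J^*$ be a largest admissible set for the labels $y^{E^c}$. These labels have the same law as $y$, so Proposition~\ref{prop:lower} applies to them, and $J^*$ has deficit zero. By the Poincar\'e inequality, $u_{J^*}$, computed with the flipped labels, is within $\oP(1)$ of a constant in $L^1$. It equals $1$ on $P$, and $|P|\to|B|>0$. Together with Lemma~\ref{lem:rough}(a), this shows that the cells are $1$-cells of $J^*$ outside a set of volume $\oP(1)$.

Remove from $J^*$ its points in $P\setminus E$, and call the result $J$. The points of $J$ in $E$ are at distance at least $r$ from those in $P^c$. Hence $J$ is admissible for the original labels $y$, and with these labels $\|u_J-1_B\|_{L^1}=\oP(1)$. The number of removed points is at most
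\[
\sum_{z\subseteq P\setminus E}\max\{N_0(z),N_1(z)\}\leq n\int_{P\setminus E}f\de x+\OP\big(n\eps/\sqrt a\big).
\]
By Lemma~\ref{lem:flip}, $\#J^*=\alpha(y)+\OP(\sqrt n)$. Since $\sqrt n=o(n\eps)$, the bound on $D(J)$ follows.
\end{proof}

\subsection{Convergence of Minimizers}

It remains to bring the signal points back. Their labels cannot be flipped without changing the law of the sample, and we use \eqref{eq:modular} instead.

\begin{lemma}[One-sided comparison]\label{lem:compare}
Let $\eps_n/\eps_n^*\to\infty$, and let $B$ be as in Proposition~\ref{prop:upper}. Let $I$ be a conflict-free set, chosen as a function of the sample without its marks, whose size is within $o(n\eps)$ of the maximum. Then there are random Lipschitz functions $v$ with $\|v-\max\{u_I,1_B\}\|_{L^1}=\oP(1)$ and
\begin{equation}\label{eq:compare}
\TV(v)\leq\Per(B)+\int_{B^c}u_I\,(g_1-g_0)\de x+\oP(1).
\end{equation}
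\end{lemma}

\begin{proof}
Take $E$, $P$ and $J$ from Proposition~\ref{prop:upper}. Enlarge $J$ to a set $\tilde J$ by adding the strong points with label $1$ in $E$ and, for $i\in\{0,1\}$, the weak points with label $i$ in quiet $i$-cells of $J$. No point of $\tilde J_0$ lies in $P$, so $\tilde J$ is conflict-free.

The number of strong points with label $1$ outside $E$ is $\oP(n\eps)$. Given the marks and the noise points, the $\OP(n\eps)$ weak points are independent with bounded densities. By Lemma~\ref{lem:rough}(a), $\tilde J$ therefore contains all but $\oP(n\eps)$ of the weak points whose label agrees with $1_B$.

Let $W_i$ be the number of weak points with label $i$ in $\{u_I=1\}\setminus B$. Given the unmarked sample, a point at $x$ with label $i$ is weak with probability $p_i(x)=\eps g_i(x)/(f_i(x)+\eps g_i(x))$, independently of the others. Thus $W_i$ has conditional variance at most $Cn\eps$. Its conditional mean is
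\[
\sum_zu_I(z)X_z,\qquad X_z:=\sum_{k:\ x_k\in z\setminus B,\ y_k=i}p_i(x_k).
\]
Each $X_z$ has mean $n\eps Z_n^{-1}\int_{z\setminus B}g_i$ and standard deviation at most $C\eps\sqrt a$. Hence $\sum_z|X_z-\E X_z|=\oP(n\eps)$, and
\begin{equation}\label{eq:weak}
W_i=n\eps\int_{B^c}u_I\,g_i\de x+\oP(n\eps).
\end{equation}

Since $\#(I\wedge\tilde J)\leq\#I+o(n\eps)$, identity \eqref{eq:modular} gives $\#(I\vee\tilde J)\geq\#\tilde J-o(n\eps)$. The set $I\vee\tilde J$ arises from $\tilde J$ by adding $I_1\setminus\tilde J$ and deleting $\tilde J_0\setminus I$. Up to $\oP(n\eps)$, no strong points are added, at most $W_1$ weak points are added, and at least $W_0$ weak points are deleted. The set $H$ of noise points in $I\vee\tilde J$ is admissible, and we conclude that
\[
D(H)\leq D(J)+W_1-W_0+\oP(n\eps).
\]
On every cell that is full for both $I$ and $J$ we have $u_H=\max\{u_I,u_J\}$. By Lemma~\ref{lem:rough}, it follows that $\|u_H-\max\{u_I,1_B\}\|_{L^1}=\oP(1)$. Now apply Proposition~\ref{prop:lower} to $H$, and use \eqref{eq:weak} and the bound on $D(J)$.
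\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Consider the finitely many conflict-free sets whose size is within $nt_n$ of the maximum. Choose one, $I$, that maximizes the $L^1$ distance of $u_n:=u_I$ from $\M$, breaking ties without using the marks. By \eqref{eq:AvsI} and Lemma~\ref{lem:rough}(b), it suffices to show that this distance tends to zero in probability.

The pairs $(1_B,\Per(B))$, with $B$ as in Proposition~\ref{prop:upper}, form a subset of the separable space $L^1\times\R$. Fix a countable dense family of them, and do the same with the two labels exchanged. Realize all samples on one probability space. Every subsequence has a further subsequence along which, almost surely, the errors in Lemma~\ref{lem:rough}(b) and in Lemma~\ref{lem:compare} tend to zero for all members of both families. Fix such an outcome, and let $u$ be any weak-$*$ limit point of $u_n$ in $L^\infty$. Put $A:=\{u=1\}$.

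For $B$ in the first family, the functions $v$ of Lemma~\ref{lem:compare} are bounded in $BV$. By (A3), the convergence of $u_n$ to $u$ is therefore strong in $L^1(B^c)$. Passing to the limit in \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:union}
u=1_A\ \text{a.e. on }B^c,\qquad\F(A\cup B)\leq\F(B).
\end{equation}
By density and lower semicontinuity, \eqref{eq:union} holds for every set of finite perimeter $B\supseteq\{f_1>f_0\}$. This includes the case $|B|=0$, by approximation with small balls. Exchanging the labels gives, for every set of finite perimeter $B'\subseteq\{f_1\geq f_0\}$,
\begin{equation}\label{eq:intersection}
u=1_A\ \text{a.e. on }B',\qquad\F(A\cap B')\leq\F(B').
\end{equation}

Now take $B\in\M$. Both statements apply to it, so $u=1_A$ and the convergence is strong in $L^1(\X)$. By Lemma~\ref{lem:rough}(b), $A$ is a Bayes classifier. We may thus use \eqref{eq:intersection} with $B'=A\cup B$, which has finite perimeter by \eqref{eq:union}. This yields
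\[
\F(A)\leq\F(A\cup B)\leq\F(B).
\]
Hence $A\in\M$. Since the subsequence and the limit point were arbitrary, the theorem follows.
\end{proof}

\section{Smaller Budgets}\label{sec:small}

\subsection{Memorized Labels and Long-Range Order}

Below the connectivity threshold some sample points have no conflicts, and every minimizer fits them.

\begin{proposition}\label{prop:islands}
Suppose that $\liminf\lambda>0$ and $\lambda=o(\log n)$, and fix a cube $Q\subseteq\X$. With high probability, $Q$ contains $n^{1-o(1)}$ points of each label that have no conflicts, and every minimizer $A$ of $\risk$ satisfies
\[
\min\{|Q\cap A|,|Q\setminus A|\}\geq c\lambda^2e^{-C\lambda}|Q|,\qquad\Per(A)\geq\frac{c\lambda^2e^{-C\lambda}}{\eps}\to\infty.
\]
The constants do not depend on $Q$.
\end{proposition}

\begin{proof}
Tile $\X$ by cubes whose side is comparable to a large constant multiple of $\eps$. Call a tile \emph{split} if it contains exactly two sample points, and these have different labels and distance at least $r$ from each other and from the boundary of the tile. A tile is split with probability at least $c\lambda^2e^{-C\lambda}$. The number of split tiles in $Q$ therefore has mean at least $c|Q|n\lambda e^{-C\lambda}=n^{1-o(1)}$. Its variance is at most $Cn$ by (A1), so with high probability it exceeds half its mean.

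Both points of a split tile belong to every largest conflict-free set. The tile thus contains one ball of radius $\eps$ in $A$ and one in $A^c$. By the relative isoperimetric inequality it contributes at least $c\eps^{d-1}$ to $\Per(A)$. Summing over the split tiles in $Q$, and in $\X$, proves the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Pass to a subsequence on which $\lambda$ has a finite limit. If the limit is zero, the balls $B_\eps(x_k)$ cover a volume $o(1)$. A minimizer can be modified arbitrarily outside these balls, so every set is a limit of minimizers. If the limit is positive, Proposition~\ref{prop:islands} shows that $A$ and $A^c$ each occupy a fixed positive fraction of every cube of any fixed partition. For a fine partition, this keeps $A$ at a positive distance from the compact set $\M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
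The lower bound is contained in Proposition~\ref{prop:islands}. For the upper bound, note that all points are noise. Take $P=\emptyset$ and the smallest $L$ with $h\leq\eps/2$. Then $R\leq C$ and $a\asymp\lambda$. Put $s=c_1a$, where $c_1\le 1/C_1$ is so small that the factor $1-C\sqrt{s/a}$ in Corollary~\ref{cor:peierls} is positive. If $\lambda_0$ is large, then $s\geq\log(2R)$.

For a minimizer $A$, the set $J=I(A)$ has deficit zero. The corollary therefore gives $|\Gamma_j|\leq L^{-5/4}+e^{-s\sqrt j}$ for all $j\le L^d$. Let $U$ be the set from Lemma~\ref{lem:contour} for $K=\lceil4\log^2L\rceil$. Then $\#\partial U\leq CL^{d-5/4}$, so $U$ or $U^c$ has volume $o(1)$ by (A2). By \eqref{eq:AvsI} and Lemma~\ref{lem:contour}(iv),
\[
|A\triangle U^c|\leq C\sum_{j\leq K}|\Gamma_j|\leq Ce^{-s}+o(1).
\]
Since $s\asymp\lambda$, this proves the claim for large $\lambda_0$.
\end{proof}

\subsection{The Planar Case}

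In the plane, a curve of bounded length can collect a label imbalance of order $\sqrt n(\log n)^{3/4}$. Flipping the labels on one side of the curve changes the optimum by only $O(n\eps)$. We arrange that this flip acts like a bias in favor of label $1$. A near-optimal classifier that preferred this label would then profit too much from it.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Fix a dyadic square $Q\subseteq\{f_0=f_1\}$. The functions $f1_Q$ span a dense subspace of the test functions $\varphi$. By the symmetry between the labels, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\sup_{A\ t_n\text{-minimizer}}\int_Qf\,(2\cdot1_A-1)\de x\leq\oP(1).
\end{equation}
In this proof $y$ denotes the labels of the noise points in $Q$, and $\alpha(y)$ is the largest size of a conflict-free set of these points. Fix $\tau\in(0,1)$. The constants below do not depend on $\tau$.

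\textbf{Step 1:} We define a family of curves. Identify $Q$ with the torus $(\R/\Z)^2$ by a dilation followed by an independent uniform translation. This identification serves only to define subsets of $Q$, and conflicts are measured as before. We use coordinates $(p,q)\in[0,1)\times[-\frac12,\frac12)$. Put $k_*=\lfloor\frac15\log n\rfloor$ and $\theta=k_*^{-1/2}$.

Start from $\phi_0=0$. At level $k\in\{1,\dots,k_*\}$, divide $[0,1)$ into intervals $\Delta$ of length $\ell_k=8^{-k}$. Assign to each of them the \emph{window}
\[
W=\big\{(p,q):\ p\text{ lies in the middle half of }\Delta,\ |q-\phi_{k-1}(p)|<\theta\ell_k/8\big\}.
\]
Given a sign $\xi_W\in\{\pm1\}$, define
\[
\phi_k(p):=\phi_{k-1}(p)+\xi_W\,\theta\dist(p,\R\setminus\Delta)\qquad\text{for }p\in\Delta.
\]
Finally, let $U:=\{q<\phi_{k_*}(p)\}$.

A window of level $k$ has vertical distance at least $\theta\ell_k/8$ from the graph of $\phi_k$. All later graphs and windows lie within vertical distance $\sum_{j>k}\theta\ell_j/2=\theta\ell_k/14$ of that graph. Hence, for every choice of signs, the windows are disjoint, $W\subseteq U$ if $\xi_W=1$, and $W\cap U=\emptyset$ if $\xi_W=-1$. As a subset of $Q$, a window of level $k$ has area $|Q|\theta\ell_k^2/8$. For large $n$ we thus have $n|W|\geq1$ and
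\begin{equation}\label{eq:T}
T:=\sum_W\sqrt{n|W|}\asymp\sqrt n\,k_*\sqrt\theta\asymp\sqrt n\,(\log n)^{3/4}.
\end{equation}
In particular, $n\eps+\sqrt n=o(T)$.

\textbf{Step 2:} We choose the signs. Let $S_W(y)=N_1(W)-N_0(W)$ and $\kappa_W=\tau/\sqrt{n|W|}$. Level by level, choose $\xi_W=\pm1$ with probability $\frac12(1\mp\tanh(\kappa_WS_W(y)))$. Condition on the positions, the marks and the translation. Since $S_W(y^U)=-\xi_WS_W(y)$, the joint probability of $(y,\xi)$ is proportional to
\[
\prod_W\big(1+\tanh(\kappa_WS_W(y^U))\big).
\]
For fixed $\xi$, the map $y\mapsto y^U$ is a bijection. The factors depend on disjoint sets of labels, and each has mean one under fair labels. It follows that the signs are independent fair coins, independent of the positions and marks. Given also the signs, the labels $y^U$ in different windows are independent, with density $1+\tanh(\kappa_WS_W)$ relative to fair labels. Outside the windows they are fair and independent of the rest.

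In particular $\E|\phi_{k_*}'(p)|\leq\theta\sqrt{k_*}=1$, so the boundary of $U$ consists of two closed curves of bounded expected length. The expected number of points within distance $r$ of them is at most $Cn\eps$. After these points are discarded, $y$ and $y^U$ have the same conflicts. Therefore
\begin{equation}\label{eq:cheap}
\E\,\alpha(y^U)\leq\E\,\alpha(y)+Cn\eps.
\end{equation}

\textbf{Step 3:} We compare $y^U$ with labels $y'$ obtained in a simpler way. Draw fair signs independently of the sample. In each resulting window $W$, change every label $0$ to $1$ independently with probability $\tanh\kappa_W$.

Consider a window with $N$ noise points, and write $\kappa=\kappa_W$ and $S=S_W$. There the labels $y'$ are independent, with density $e^{\kappa S}/\cosh^N\kappa$ relative to fair labels. Since $1+\tanh(\kappa S)=e^{\kappa S}/\cosh(\kappa S)$, the density of the law in Step 2 relative to this product law is
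\[
\zeta=\frac{\cosh^N\kappa}{\cosh(\kappa S)}.
\]
We have $0\leq1-1/\cosh(\kappa S)\leq\kappa^2S^2/2$, and $\E S^4\leq C(N^2+N^4\kappa^4)$ under the product law. Hence the standard deviation of $\zeta$ is at most $Ce^{N\kappa^2/2}(N\kappa^2+N^2\kappa^4)$.

Let $\Psi$ be a function that changes by at most one when one label is changed. Its means under the two laws differ by the covariance of $\Psi$ and $\zeta$ under the product law. By (A1), the absolute value of this covariance is at most
\[
C\sqrt N\,e^{N\kappa^2/2}(N\kappa^2+N^2\kappa^4)\leq C\tau^2\sqrt{n|W|}\;e^{N/(n|W|)}.
\]
The count $N$ is binomial with mean at most $Cn|W|$, and $n|W|\geq1$. So the last exponential has bounded expectation. Replacing the law in one window at a time and using \eqref{eq:cheap}, we obtain
\begin{equation}\label{eq:bias}
\E\,\alpha(y')\leq\E\,\alpha(y)+Cn\eps+C\tau^2T.
\end{equation}

\textbf{Step 4:} We bound $\alpha(y')$ from below. Because of the random translation, given the sample, each label $0$ is changed with the same probability
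\[
\pi=\frac1{|Q|}\sum_W|W|\tanh\kappa_W\geq\frac{\tau T}{2n}.
\]
Let $J$ be a conflict-free set of noise points in $Q$. Call a noise point of $Q$ \emph{free} if it has label $0$ and distance at least $r$ from $J_0$. Let $G(J)$ be the number of free points minus $\#J_0$. Delete from $J$ the points whose label was changed, and add the free points whose label was changed. The result is conflict-free for $y'$, and its conditional expected size is $\#J+\pi G(J)$. Thus
\[
\E\,\alpha(y')\geq\E\,\Phi,\qquad\Phi:=\max_J\big(\#J+\pi G(J)\big).
\]
If one marked sample point is replaced and is discarded from $J$, then $\#J$ and $G(J)$ each decrease by at most one. So $\Phi$ and $\alpha(y)$ have bounded differences, and their fluctuations are $\OP(\sqrt n)$. By \eqref{eq:bias}, simultaneously for all $J$,
\begin{equation}\label{eq:G}
\pi G(J)\leq\alpha(y)-\#J+Cn\eps+C\tau^2T+\OP(\sqrt n).
\end{equation}

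\textbf{Step 5:} Let $A$ be a $t_n$-minimizer, and let $J$ consist of the noise points of $I(A)$ in $Q$. There are no strong points in $Q$. With high probability, at most $Cn\eps$ points are weak or lie within distance $r$ of the boundary of $Q$. Replace the part of $I(A)$ in $Q$ by an optimal set for $\alpha(y)$, and discard the points near the boundary. Comparing the result with $I(A)$ gives $\alpha(y)-\#J\leq Cn\eps$. Now \eqref{eq:T} and \eqref{eq:G} yield
\[
G(J)/n\leq C\tau+\oP(1),
\]
uniformly in $A$.

On the other hand, all noise points with label $0$ in quiet $1$-cells are free, and $J_0$ lies in the $0$-cells. Lemma~\ref{lem:rough}(a), the cell counts in its proof, and \eqref{eq:AvsI} give
\[
G(J)/n\geq\int_Qf\,(2\cdot1_A-1)\de x-\oP(1).
\]
Since $\tau$ was arbitrary, \eqref{eq:goal} follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have located, in every dimension $d\geq2$ and for every norm, the budget above which the perimeter in \eqref{eq:BGM} governs adversarial training on a noisy sample. For $d\geq3$ it suffices that the number of samples per ball diverges, however slowly. The minimizers may then overfit locally while converging to a solution of the continuum problem. In the plane, overfitting occurs on all scales, and suppressing it requires of the order of $(\log n)^{3/2}$ samples per ball.

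Our results leave the critical scale itself partly open. For $d\geq3$ and large finite $\lambda$, we expect a limit of the form \eqref{eq:limit} with a surface tension that depends on $\lambda f(x)$. We have not proved this, nor that the long-range order of Theorem~\ref{thm:order} sets in at a single critical value of $\lambda$. Our constants also depend on the dimension. In high dimension the conflict graph is locally close to a tree. The work of Karp and Sipser \cite{KS} on matchings in sparse random graphs then suggests that the critical mean number of conflicts per point tends to $e$ as $d\to\infty$.

\appendix

\section{Technical Tools}

\textbf{(A1) Concentration} \cite{BLM}. Let $X$ be a function of $N$ independent variables that changes by at most $b$ when one of them is changed. Then $X$ has variance at most $Nb^2$, and
\[
\Prob(|X-\E X|>t)\leq2e^{-2t^2/(Nb^2)}.
\]
If $X$ is binomial with mean at most $M$, then for $t>0$
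\[
\E e^{tX}\leq e^{M(e^t-1)},\qquad\Prob(|X-\E X|>t)\leq2e^{-c\min\{t^2/M,\,t\}}.
\]

\textbf{(A2) Isoperimetry in a box.} Let $Q\subseteq\Z^d$ be a box with side lengths between $\ell$ and $2\ell$. Suppose that $b$ edges join a subset $U\subseteq Q$ to $Q\setminus U$. Then
\[
\min\{\#U,\#(Q\setminus U)\}\leq C\min\{b^{d/(d-1)},\,\ell b\}.
\]
This is the relative isoperimetric inequality \cite{AFP} for unions of unit cubes.

\textbf{(A3) Functions of bounded variation} \cite{AFP}. The functional $\TV$ is lower semicontinuous in $L^1(\X)$. A sequence that is bounded in $L^1$ and has bounded $\TV$ is precompact in $L^1$. The Poincar\'e inequality $\|v-\int_\X v\|_{L^1}\leq C\TV(v)$ holds.

\textbf{(A4) Planar transport} \cite{LS,GTS2}. Let $\bar f$ be a probability measure on $[0,1]^2$ whose density is bounded above and below by positive constants. With probability tending to one as $N\to\infty$, there is a map that pushes $\bar f$ to the empirical measure of $N$ independent samples from $\bar f$ and moves points by at most $C(\log N)^{3/4}N^{-1/2}$.

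\end{document}
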